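# Size and lifetime of scaffold domains sustained by recycling receptors: a lattice model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postsynaptic domains keep a narrow range of sizes and outlive their molecules. We study a planar lattice model in which receptors diffuse, bind to mutually attracting scaffold proteins, and are recycled, with insertion blocked at scaffold sites. We first take scaffold exchange to be infinitely slow compared with receptor kinetics. We then let the ratio $\varepsilon$ of recycling rate to hopping rate tend to zero, on membranes that are large but subexponential in the domain diameter. For every supercritical scaffold attraction we prove the following. At fixed coverage, the two scaffold phases alternate on the length $\varepsilon^{-1/3}$, up to logarithms. At coverage $\varepsilon^{1/3+o(1)}$, above a threshold, the membrane carries many domains, and with high probability all of them have the Wulff shape and the same explicit area. The logarithm of the lifetime of each one is asymptotically $(6\sqrt3-9)/8\approx0.174$ times its interfacial free energy in units of $k_BT$. At coverage $\varepsilon^{\alpha}$, $0<\alpha<1/3$, area and log-lifetime are determined up to constant factors.

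## I. Introduction – biological background and problem

The receptors and scaffold proteins of a postsynaptic density are exchanged within minutes, yet the structure persists far longer. How memory survives such turnover is Crick's question [1]. The structure also has a characteristic size, and aggregates of similar size form in cells that receive no presynaptic contact [2].

Sekimoto and Triller [3] explained the coexistence of mobility and stability by a phase change in which receptors and scaffolds stabilize one another. Their model leaves three matters open.

- The area of the domain is an input, and they single out its origin as a major unsolved problem.
- A long lifetime is assumed rather than derived.
- Endocytosis and exocytosis are neglected, and their role at long times is left as a question.

Here we show, in a microscopic model, that recycling determines both the size and the lifetime. We keep diffusing receptors, a cytoplasmic scaffold reservoir and reciprocal binding. We add recycling and prescribe no synaptic zone. All theorems concern the limit of slow scaffold exchange, followed by the limit of slow recycling. Theorem 1 gives the length scale at any fixed coverage. Theorems 2 and 3 give the shape, area and lifetime of every domain at low coverage, with exact constants at coverage $\varepsilon^{1/3+o(1)}$.

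The physical idea that turnover acts as a long-range repulsion is well established [4–6]. Equal droplets are also known to minimize the corresponding continuum energy [7]. The contribution here is a proof for fluctuating discrete molecules, valid for all domains at once, together with matching bounds on their lifetimes. Earlier work is compared in §V.A.

## II. Physical interpretation

This section is heuristic. It introduces the function and constants that appear in the theorems.

### A. A domain depletes the receptors that stabilize it

Receptors are internalized everywhere but inserted only outside the scaffold. A domain is therefore a sink. The resulting depletion grows with its area, and it weakens the stabilization of each of its proteins.

In suitable units, a domain of area $a$ then has free energy
$$f_g(a)=2\sqrt a-ga+a^2. \tag{1}$$
The three terms represent line tension, the receptor supply $g$, and depletion.

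### B. Selection of the area and of the barrier

For $g<3$ the only minimizer of $f_g$ is $0$. For $g>3$ every minimizer exceeds $1$. New domains lower the supply, so one expects it to settle at $g=3$, where
$$f_3(a)=\sqrt a\,(1-\sqrt a)^2(2+\sqrt a).$$
The minimizers are then $0$ and $1$. They are separated by a barrier of height $B$ at the area $a_c$:
$$a_c=\frac{2-\sqrt3}{2},\qquad B=f_3(a_c)=\frac{6\sqrt3-9}{4}. \tag{2}$$

## III. Microscopic model and free energy

### A. Compartments and rates

The membrane is the torus $(\mathbb Z/N\mathbb Z)^2$, with graph Laplacian $\Delta$. Distances are in the maximum norm. Each site carries $s_x\in\{0,1\}$ scaffold proteins, and we write $\sigma_x=2s_x-1$. The transitions are as follows.

- A free receptor is inserted at $x$ at rate $J(1-s_x)$. It jumps to each neighbor at rate $D$ and is internalized at rate $k$.
- A free receptor on an occupied site binds at rate $k_{\rm on}$. A bound receptor is released at rate $k_{\rm off}$. Receptors do not exclude one another.
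- A scaffold protein arrives at a vacant site at rate $\kappa e^{\mu_s}$. It leaves at rate $\kappa\exp(-2\beta\sum_{y\sim x}\sigma_y)$, provided no receptor is bound to it.

This process violates detailed balance. Set
$$\varepsilon=k/D,\qquad \theta=\frac{k_{\rm on}J}{k_{\rm off}\,k},\qquad G_\eta=(\eta-\Delta)^{-1}.$$

### B. Construction of the free energy

**Proposition 1.** *Let $\kappa\to0$ with everything else fixed. Then $s(t/\kappa)$ converges in law to the Markov chain with arrival rate $e^{\mu_s}$ and departure rate*
$$\exp\Big(-2\beta\sum_{y\sim x}\sigma_y-\theta\varepsilon\,[G_\varepsilon(1-s)]_x\Big).$$
*The stationary law of $s$ converges to the reversible measure of this chain,*
$$\pi(s)\propto\exp\Big(\beta\sum_{\{x\sim y\}}\sigma_x\sigma_y-\mathcal H(s)\Big),\qquad \mathcal H(s)=\frac{\theta\varepsilon}2\langle s-\rho,G_\varepsilon(s-\rho)\rangle, \tag{3}$$
*where $\rho=1+\mu_s/\theta-\varepsilon G_\varepsilon(0)/2$.*

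*Proof.* With $s$ frozen, the receptors move independently, so their stationary numbers are independent Poisson variables. The mean free number $\nu$ solves $(k-D\Delta)\nu=J(1-s)$. The mean bound number on an occupied site is thus $\theta\varepsilon[G_\varepsilon(1-s)]_x$.

Whatever the scaffold does, receptor lifetimes have uniformly exponential tails. The receptor number is therefore tight. Moreover, the receptors relax to the Poisson law between successive attempted scaffold moves, which are of order $1/\kappa$ apart. Averaging the condition that no receptor is bound gives the stated rates. Any limit of the stationary laws is stationary for this irreducible chain.

Finally, adding a protein at $x$ changes $\mathcal H$ by $-\mu_s-\theta\varepsilon[G_\varepsilon(1-s)]_x$, evaluated with $s_x=1$. This is detailed balance. ∎

From now on we study the limiting chain, so time is measured in units of $1/\kappa$.

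### C. Scales and definition of a domain

Fix $\theta>0$ and $\beta>\beta_c=\frac12\ln(1+\sqrt2)$. Without $\mathcal H$, (3) is the Ising lattice gas, whose two phases have densities $\rho_\pm=(1\pm m_*)/2$. Define the excess density and the *coverage* by
$$u_x=\frac{s_x-\rho_-}{m_*},\qquad \phi=\frac{\rho-\rho_-}{m_*}\in(0,1).$$
Let $w$ be the least Ising interfacial free energy of a set of unit area, in units of $k_BT$. Put
$$L=\ln\frac1\varepsilon,\qquad R=\Big(\frac{12\pi w}{\theta m_*^2\,\varepsilon L}\Big)^{1/3},\qquad U=\frac{wR}2. \tag{4}$$

**Standing assumptions.** We let $\varepsilon\to0$ with $N\ge1/\varepsilon$ and $\ln N=o(R)$. The coverage may depend on $\varepsilon$.

Under these assumptions all flip rates are bounded above and below, so each scaffold protein stays for a time of order one. A union bound over sites costs only $e^{o(R)}$. Constants $C,c>0$ never depend on $\varepsilon$ or $N$.

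Let $P(E)$ be $2/w$ times the interfacial free energy of $E\subset\mathbb R^2$. By Wulff's theorem [8], $P(E)\ge2\sqrt{|E|}$, with equality only for translates of the Wulff shape $\mathcal W_a$ of area $a=|E|$.

Let $Q_r(x)$ be the square of half-side $rR$ centered at $x$. The *mass* of a set $T$ is $m(T)=R^{-2}\sum_{y\in T}u_y$. Rectangles always have sides parallel to the axes.

The receptor supply is described by the field
$$h=b\,G_\varepsilon(\phi-u),\qquad b=\frac{24\pi}{LR^2}\asymp\varepsilon R. \tag{5}$$
If $s$ is changed to $\tilde s$, then
$$\mathcal H(\tilde s)-\mathcal H(s)=U\big[-R^{-2}\langle h,\tilde u-u\rangle+q\big],\qquad 0\le q\le4R^{-4}\|\tilde u-u\|_1^2. \tag{6}$$
When the change is confined to a square $Q_A(x)$ with $A$ fixed, $q$ equals the squared change of mass plus $o(1)$. These statements follow by expanding (3). Indeed, by (K6) in Appendix A, the kernel $bR^2G_\varepsilon$ is at most $7$, and it equals $2+o(1)$ at distances of order $R$.

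The *dilute regime* is
$$\phi=\varepsilon^{\alpha+o(1)},\qquad 0<\alpha\le\tfrac13,\qquad \phi R\ge C_0, \tag{D}$$
where $C_0=C_0(\beta,\theta)\ge1$ is a large constant. Let $a_\alpha\ge1$ be the largest root of $6\alpha a+a^{-1/2}=3$. Then $a_\alpha<1/(2\alpha)$ and $a_{1/3}=1$.

To identify domains, fix any $r_0$ that is large enough in terms of $\beta,\theta,\alpha$. In particular we require $\mathcal W_{a_\alpha}\subset[-r_0/4,r_0/4]^2$. Let
$$\Sigma(s)=\{x:\ m(Q_{r_0}(x))>a_c\}.$$
A *domain* is a nonempty set $X\subset\Sigma(s)$ of diameter at most $4r_0R$, at distance more than $8r_0R$ from the rest of $\Sigma(s)$.

After a flip, the *successor* of $X$ is the domain of the new configuration that meets $X$. There is at most one, and the relation is symmetric. If there is none, $X$ *dies*. A domain may thus move freely. It dies when it shrinks to the critical area or ceases to be a single isolated object.

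### D. Local equilibrium of a domain

The *local picture* at $x$ is the pair $(v,h(x))$, where $v(y)=u_{x+\lfloor Ry\rfloor}$. It lies in the compact metrizable space
$$\{v\in L^\infty(\mathbb R^2):|v|\le1/m_*\}\times[-\infty,\infty],$$
where the first factor carries the weak-\* topology.

A point of this space has *cost at least $c$* if, for each $c'<c$, some neighborhood of it has probability at most $e^{-c'U}$ for small $\varepsilon$. By compactness, a closed set whose points all have cost at least $c$ has such neighborhoods too. Likewise, a closed set whose points all have positive cost is exponentially unlikely in $R$.

**Proposition 2.** *Assume* (D). *Every point has infinite cost, except possibly the points $(v,-\infty)$ with $v\le0$ and the points $(1_E,h)$ with $h$ and $a=|E|$ finite. The latter have cost at least*
$$I(E,h)=\big[P(E)-2\sqrt a\,\big]+\big[f_g(a)-\min f_g\big],\qquad g=h+2a. \tag{7}$$
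*Moreover, if $\bar h>0$ and $\pi(\max h>\bar h)\le e^{-cU}$ for small $\varepsilon$, they have cost at least $c$ whenever*
$$h+6\alpha a>\bar h. \tag{8}$$

Appendices A and B prove this proposition and Lemmas 1–4. They do not use §IV.

## IV. Results: selection of size and lifetime

### A. Length scale at arbitrary coverage

**Theorem 1.** *Suppose $\phi\to\phi_0\in(0,1)$. This holds for every fixed $\mu_s\in(-\theta\rho_+,-\theta\rho_-)$. Consider, under $\pi$, the average of $u$ over a square of side $r\le N$.*

*(a) If $1\ll r\ll\varepsilon^{-1/3}L^{-1/3}$, it converges in law to a Bernoulli variable of mean $\phi_0$.*

*(b) If $r\gg\varepsilon^{-1/3}L^{1/6}$, it converges in probability to $\phi_0$, uniformly over all such squares.*

*Proof.* The map $s\mapsto1-s$ sends $(\phi,h)$ to $(1-\phi,-h)$. Lemma 3 therefore gives, with probability tending to one, $|h|\le K$ and $|\nabla h|\le C/(R\sqrt L)$ everywhere.

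Sum the identity $b(u-\phi)=\Delta h-\varepsilon h$ over the square. The average of $u-\phi$ is then $O(R\sqrt L/r+1/R)$. This proves (b). Averaging the same identity over the torus gives $\pi[u_x]\to\phi_0$.

For (a), fix an integer $j$ and condition on the exterior of a square of side $jr$. By (6), $\mathcal H$ varies by $o(r)$ inside it. The conditional law thus has density at most $e^{Cjr}$ with respect to the Ising law with vacant boundary, where $C$ does not depend on $j$.

By (K4), the profile rescaled to the unit square is, with high probability, close to the indicator of a set of perimeter at most $C'$. By the relative isoperimetric inequality, at most $C_\delta j$ of the $j^2$ subsquares have an average farther than $\delta$ from $\{0,1\}$. Use translation invariance and let $j\to\infty$. ∎

### B. Shape, area and number of domains

**Theorem 2.** *Assume* (D), *and fix $A,\delta>0$. With $\pi$-probability at least $1-e^{-cR}$, the following hold on the whole membrane.*

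*(a) The set $\Sigma$ is a union of domains. Every domain contains a site $x$ such that, for some $a\in[1,a_\alpha]$ and all rectangles $T\subset Q_A(x)$,*
$$\big|m(T)-R^{-2}|T\cap(x+R\mathcal W_a)|\big|\le\delta.$$

*(b) Every site $x$ with $m(Q_1(x))\ge\delta$ belongs to a domain.*

*(c) There are at least $c_0\phi N^2/R^2$ domains, for a constant $c_0>0$.*

*(d) If $\alpha=1/3$, then $a=1$ for every domain, and distinct domains are at least $\varepsilon^{-1/2+\delta}$ apart.*

For $\alpha=1/3$ the common area, in lattice sites, is therefore $(1+o(1))R^2$, with $R$ given by (4).

*Proof of (a) and (b).* By (7), $I(E,h)=0$ only in two cases. Either $E$ is empty and $h\le3$, or $E$ is a Wulff shape whose area $a\ge1$ minimizes $f_g$. In the second case $f_g'(a)=0$, which gives $h=a^{-1/2}\le1$.

Every point with $h>3$ therefore has positive cost. A union bound gives $\pi(\max h>3+\gamma)\le e^{-c_\gamma R}$ for each $\gamma>0$.

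Now apply (8) with $\bar h=3+\gamma$. All points outside the closed set
$$\mathcal Z=\{(1_{y+\mathcal W_a},a^{-1/2}):\ y\in\mathbb R^2,\ 1\le a\le a_\alpha\}\ \cup\ \{(v,h):\ v\le0,\ h\le3\}$$
have positive cost. With the required probability, all local pictures thus lie in any prescribed neighborhood of $\mathcal Z$.

Since $0<a_c<1$, each Wulff shape gives rise to exactly one domain. This domain contains the center of the shape and all sites within distance $R$ of the shape. There are no other points in $\Sigma$. This proves (a) and (b).

*Proof of (d).* We have $a_{1/3}=1$, and we may assume $\delta<1/6$. Suppose two domains are closer than $\varepsilon^{-1/2+\delta}$. Apply Lemma 4 at the center of the first, with $V$ the union of the squares $Q_{r_0}$ around both centers.

Up to arbitrarily small errors, the left side of (12) is at least $1+2+12\delta$, by (K6). The right side is arbitrarily close to $3$, a contradiction.

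*Proof of (c).* We must rule out that the excess protein is stored in microscopic clusters. Fix a small $\gamma>0$. Let $\Omega$ be the event that

- $\max h\le4$ and $\Sigma$ is a union of domains, and
- for every $x\notin\Sigma$, the square $Q_1(x)$ has at most $\gamma R^2$ sites in long occupied clusters (Appendix A.2).

The last property follows from Lemma 3 where $h(x)$ is very negative, and from Lemma 1 and (b) elsewhere. Hence $\pi(\Omega^c)\le e^{-cR}$.

Let $\mathcal N$ be the event that (c) fails. Removing proteins from a configuration in $\Omega$ cannot increase the number of domains.

Use the two-copy measure $\mathbb P$ of Appendix A.3 in $Q_1(x)$, and put $t=s_x-s'_x$. Suppose that $t=1$, $s\in\mathcal N\cap\Omega$ and $x\notin\Sigma$. Let $\mathcal O$ be the open cluster of $x$, and let $r$ be its radius about $x$. Then
$$|\mathcal O|\le n_r:=\min\{(2r+1)^2,\gamma R^2\}.$$
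By (6), removing any part of $\mathcal O$ from $s$ raises $\mathcal H$ by at most $Cn_r/R$.

If $r\le R/2$, exchange the copies on $\mathcal O$. No edge is closed. By Lemma 2, the probability of this case is at most $e^{Cn_r/R}p_r$, where
$$p_r=\mathbb P(t=-1,\ \text{radius }r,\ \mathcal N)\le Ce^{-cr}\pi(\mathcal N).$$
The last bound uses (K3) for $s'$ and the independence of the copies. Since $n_r/R\le\sqrt\gamma\,(2r+1)$, for small $\gamma$ we get
$$\sum_r(e^{Cn_r/R}-1)\,p_r\le C\pi(\mathcal N)/R.$$

If $r>R/2$, take the first square ring of radius between $R/4$ and $R/2$ that contains at most $C\gamma R$ sites of $\mathcal O$. Exchange the part of $\mathcal O$ on and inside this ring. The second copy acquires an occupied path of diameter at least $R/4$. By Lemma 2 and (K3), this case has probability at most $e^{C\gamma\ln(1/\gamma)R-cR/4}$, which is exponentially small.

Since the mean of $s'_x$ is at most $\rho_-$, these bounds give
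$$m_*\,\pi[u_x;\mathcal N]\le\mathbb E[t;\mathcal N]\le C\pi(\mathcal N)/R+\pi(\mathcal N,\ x\in\Sigma)+e^{-cR}.$$
Average over $x$. On $\Omega$, the spatial average of $u$ is at least $\phi-4\varepsilon/b\ge\phi-C/R$. On $\mathcal N\cap\Omega$, the set $\Sigma$ has density at most $Cc_0\phi$. Hence
$$\pi(\mathcal N)\,(m_*\phi-C/R-Cc_0\phi)\le Ce^{-cR}.$$
Choose $C_0$ large and $c_0$ small. ∎

### C. Lifetime

Define
$$B_\alpha=\max\{f_g(a')-f_g(a):\ 1\le a\le a_\alpha,\ 0\le a'\le a,\ g=2a+a^{-1/2}\}.$$
In particular $B_{1/3}=B$.

**Theorem 3.** *Assume* (D), *start the chain from $\pi$, and fix $\delta>0$. With probability tending to one, the lifetime $\mathcal T$ of every domain present at time zero satisfies*
$$(B-\delta)U\le\ln\mathcal T\le(B_\alpha+\delta)U.$$
*In particular, for $\alpha=1/3$,*
$$\ln\mathcal T=\Big(\frac{6\sqrt3-9}{8}+o(1)\Big)\,wR, \tag{9}$$
*where $wR$ is the interfacial free energy of one domain.*

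*Proof of the lower bound.* Suppose $X$ dies at a flip. Either all of $X$ leaves $\Sigma$, or some $x\in X$ stays in $\Sigma$ without belonging to a domain. In the second case, $\Sigma$ has a point at distance between $4r_0R$ and $12r_0R$ from $x$.

Write $M(y)=\int_{y+[-r_0,r_0]^2}v$. Just before or just after the flip, some local picture is therefore within $o(1)$ of one of two closed sets:

- $\mathcal C_1$: $M(0)\ge a_c$, and $M(y)\le a_c$ for all $|y|\le r_0$.
- $\mathcal C_2$: $M(0)\ge a_c$, and $M(y)\ge a_c$ for some $y$ with $4r_0\le|y|\le12r_0$.

We claim that all points of these sets have cost at least $B$. Suppose one does not. It then has the form $(1_E,h)$, with $a=|E|\ge a_c$ and $I(E,h)<B<1$.

By Lemma 3(c) and (8), $h+6\alpha a\le K$, where $K$ does not depend on $r_0$. If $a\ge1$, comparing $f_g(a)$ with $f_g(a-1)$ gives $I\ge-h-1$, so $h\ge-2$. Thus $a$ is bounded independently of $r_0$, and so is $P(E)\le2\sqrt a+1$. By (K5), for large $r_0$ every component of $E$ has diameter at most $r_0$.

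We next show that
$$P(E)\ge2\sqrt{a_c}+2\sqrt{a-a_c}. \tag{10}$$
In $\mathcal C_2$, the components split into two groups, each of area at least $a_c$. Wulff's theorem and concavity give (10).

In $\mathcal C_1$, each component meeting $[-r_0,r_0]^2$ has area at most $a_c$, and together they have area at least $a_c$. Add them one at a time until the total reaches $a_c$. The previous total $z$ and the last area $z'$ are both at most $a_c$, so
$$\sqrt z+\sqrt{z'}\ge\sqrt{a_c}+\sqrt{z+z'-a_c}.$$
If $a_c$ is reached only in the limit, take $z=a_c$ and $z'=0$. Subadditivity of the square root now gives (10).

For $a\le1$ we have $\min f_g\le(1-a)f_g(0)+af_g(1)=(3-g)a$. With (10), this yields
$$I\ge f_3(a_c)+f_3(a-a_c)+2a_c(a-a_c)\ge B.$$
For $a\ge1$ we use $I\ge2(\sqrt{a_c}+\sqrt{a-a_c}-\sqrt a)$. This expression increases with $a$ and agrees with the preceding bound at $a=1$. Both cases contradict $I<B$, so the claim holds.

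By stationarity, the expected number of flips up to time $t$ at which some domain dies is at most $CtN^4e^{-(B-\delta/2)U}$. This tends to zero for $t=e^{(B-\delta)U}$.

*Proof of the upper bound.* We construct a random sequence of single flips that removes a domain and never concentrates too much probability on one configuration.

*Step 1: starting configurations.* Let $Q=Q_{21r_0}(x)$. Say that a configuration has *type $a$* if it is regular in $Q$ (Lemma 1) and its rectangle masses in $Q$ are within $o(1)$ of those of $x+R\mathcal W_a$. The $o(1)$ tolerances may grow during the boundedly many stages below.

Let $\mathcal A(x,a_0)$ be the event that $s$ has type $a_0$ and $h=a_0^{-1/2}+o(1)$ on $Q$. By the proof of Theorem 2 and Lemmas 1 and 3, with probability tending to one every domain is centered in such an event. Here $a_0$ can be taken from a grid of spacing $1/R$ in $[1,a_\alpha]$.

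Fix $x$ and $a_0$, and put $g=2a_0+a_0^{-1/2}$. We change only sites of $Q$. By (6), up to a constant depending on the exterior,
$$\mathcal H=U\big[-g\,m(Q)+m(Q)^2+o(1)\big].$$

*Step 2: one stage.* Fix a small $\tau>0$. Let $p\le\Lambda\pi$ be a subprobability measure on configurations of type $a$, and let $a'\in[a-\tau,a]$ be a nonnegative multiple of $\tau$.

Draw $s$ from $p$. Draw $s'$ from $\mu_Q^-$ conditioned to have type $a'$. By (K4) and Lemma 1, the conditioning event has probability at least $e^{-U(2\sqrt{a'}+o(1))}$. Then draw the open edges as in Appendix A.3.

A site of a long open cluster lies in a long occupied cluster of one copy and in a long vacant cluster of the other. By regularity, only $o(R^2)$ such sites lie outside $x+R\mathcal W_a$ or inside $x+R\mathcal W_{a'}$. There are thus at most $2\tau R^2$ of them in all.

Let $S$ be the ring set of Appendix A.3. Exchanging on $S$ closes $o(R)$ edges. Among the translates of a square grid of mesh $\sqrt\tau R$, choose the first with the fewest sites of long open clusters on its lines. By averaging, this number is at most $C\sqrt\tau R$.

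Assign each short open cluster in $S$ wholly to the first cell it meets. Assign every other site of $S$ to its own cell. Order $S$ cell by cell, lexicographically within each cell, and exchange its sites one at a time.

An open edge leaving an initial segment of this order touches the ring, a grid line, or a cut across one cell. So at most $C\sqrt\tau R$ edges are closed, out of $CR/\sqrt\tau$ candidates. At every moment both copies have rectangle masses within $C\tau$ of those of $x+R\mathcal W_a$. Indeed, apart from one cell and $o(R^2)$ sites, each copy agrees with $s$ or $s'$ on each of boundedly many rectangles.

Apply Lemma 2 to the initial segment and sum over the second copy. By (K4) and Wulff's theorem, $\mu_Q^-(m(Q)\ge z)\le e^{-U(2\sqrt z-o(1))}$ for $z\ge0$. The law of the first copy at each intermediate moment is therefore at most $\Lambda e^{\gamma(\tau)U}\pi$, where $\gamma(\tau)\to0$ as $\tau\to0$.

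At the end only $o(R)$ edges are closed. The first copy has type $a'$ and the second has mass $a+o(1)$. The same computation bounds the final law by
$$\Lambda\exp\big(U[f_g(a')-f_g(a)+o(1)]\big)\,\pi.$$
Thus the errors $\gamma(\tau)$ do not accumulate from stage to stage.

Start from $\pi$ restricted to $\mathcal A(x,a_0)$, with $\Lambda=1$, and repeat until the type is $0$. For small $\tau$ this produces a path $(\xi_j)$ of $O(R^2)$ steps, each changing at most one site, with
$$\operatorname{Law}(\xi_j)\le e^{(B_\alpha+\delta/2)U}\pi\qquad\text{for all }j. \tag{11}$$

*Step 3: survival probability.* The chain on pairs $(s,X)$, killed when $X$ dies, is symmetric for the weights $\pi(s)$. Their total is at most $N^2$. Let $\psi_t(s,X)$ be the probability of surviving until time $t$. By the spectral theorem, the Dirichlet form of $\psi_t$, including the killing term, is at most $N^2/t$.

Along our path, $\Sigma\cap Q_{20r_0}(x)$ is contained in $Q_{2r_0}(x)$. It is therefore either a domain $X$ or empty. Put $\Psi(\xi)=\psi_t(\xi,X)$ in the first case and $\Psi(\xi)=0$ in the second.

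The sets $\Sigma$ of consecutive configurations are nested. Hence consecutive domains along the path are successors, and every increment of $\Psi$ appears in the Dirichlet form. Also $\Psi$ vanishes at the end of the path. Telescoping, the Cauchy–Schwarz inequality and (11) give
$$\pi[\Psi;\mathcal A(x,a_0)]\le CR^2\big(e^{(B_\alpha+\delta/2)U}N^2/t\big)^{1/2}.$$
Take $t=e^{(B_\alpha+\delta)U}$ and sum over the $e^{o(R)}$ choices of $(x,a_0)$. The expected number of survivors among the domains of Step 1 tends to zero. ∎

## V. Discussion

### A. Summary and comparison with other theories

In the model of §III, recycling selects a domain size. At coverage $\varepsilon^{1/3+o(1)}$ it also fixes the barrier against dissolution as a parameter-free fraction of the interfacial free energy.

For synapses, size selection has been studied through Turing instabilities [9] and through aggregation with particle removal [10], for which lifetimes have also been computed [11]. The link between reactions and Coulomb repulsion, and the exponent $1/3$, are known from continuum theory [4–6]. Barriers for chemically active droplets have been obtained by thin-interface approximations and simulation [12, 13].

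The closest rigorous result is Muratov's [7], extended to almost-minimizers in [14]. Near the onset of patterning, minimizers of the planar screened Ohta–Kawasaki energy consist of nearly equal, well-separated disks. The function (1) and the logarithmic scaling in (4) already appear there. Those theorems, and the uniform energy bounds of [15], concern deterministic continuum energies.

For particle systems at positive temperature, Lebowitz and Penrose [16] showed that weak long-range repulsion can break a phase into a mixture, without determining its scale. Schonmann and Shlosman [17] obtained the sharp nucleation exponent of the ordinary Ising model. Their argument uses monotonicity of the dynamics, which the repulsion in (3) destroys. We know of no earlier proof of equal droplet sizes, or of their lifetime exponent, in such a lattice gas at positive temperature.

Several tools are borrowed: two-copy cluster swapping [18, 19], path encoding by a complementary configuration [20], and concentration by resampling [21]. Lemma 4 is a fluctuating version of Lieb's separation argument for Coulomb systems (see [22]).

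### B. Implications within the model

*a. Size needs no presynaptic template.* The model is translation invariant. This agrees qualitatively with the observations in [2].

*b. Stabilization is reciprocal.* In all our regimes $\mu_s<0$, so without receptors the scaffold gas has a single dilute phase.

*c. Size is insensitive to expression level.* Raising the coverage from $\varepsilon^{1/3+o(1)}$ to $\varepsilon^\alpha$ changes the domain area by less than a factor $1/(2\alpha)$.

*d. Weak recycling is a singular perturbation.* At equilibrium, structure is independent of kinetic coefficients [3]. Here the ratio $D/k$ sets the size, however slow the recycling is.

### C. Limitations and future problems

The limit $\kappa\to0$ is taken first, and we give no estimate of how small $\kappa$ must be. Real scaffolds do not exchange more slowly than receptors recycle. Removing this idealization is the main open problem.

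The exact constants for $\alpha<1/3$, the logarithmic gap in Theorem 1, and pinning by a presynaptic signal also remain open.

No quantitative fit is claimed. As an illustration, take a diffusion constant of $10^{-2}\,\mu\mathrm m^2/\mathrm s$, a recycling time of 20 minutes, a lattice spacing of 10 nm, $\theta m_*^2=2$ and $w=4$. Then (4) gives a width near $1\,\mu$m, several times the observed one.

## Appendix A. Technical notes

### A.1 Results quoted from the literature

Write $\mu_Q^\zeta$ for the zero-field Ising law in $Q$ with boundary condition $\zeta$. The vacant boundary condition gives $\mu_Q^-$, and $\mu^\pm$ are the two phases. Clusters are nearest-neighbor connected. Throughout, $\beta>\beta_c$.

**(K1)** Ising laws increase stochastically with the boundary condition and the external field (the FKG inequality). Changing the boundary condition of a square of side $r$ changes probabilities by at most a factor $e^{Cr}$.

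**(K2)** Every planar Gibbs state is a mixture of $\mu^+$ and $\mu^-$ [23].

**(K3)** Under $\mu^-$, and hence under $\mu_Q^-$, a given site lies in an occupied cluster of diameter at least $r$ with probability at most $Ce^{-cr}$. For a square $Q$ of half-side $n$ centered at $x$, we have $-Ce^{-cn}\le\mu_Q^-[u_x]\le0$ [24].

**(K4)** Under $\mu^-_{Q_A}$, the profile $v$ on $[-A,A]^2$ satisfies a large deviation principle in the weak topology, with speed $U$, as $R\to\infty$. The good rate function is $P(E)$ if $v=1_E$, and is infinite otherwise [25].

**(K5)** A planar set of finite area and perimeter splits into countably many indecomposable components. Area and perimeter are additive over them, and each has essential diameter at most a constant times its perimeter [26].

**(K6)** For $\varepsilon\le\eta\le1$, the kernel $G_\eta$ is nonnegative, has sum $1/\eta$, and satisfies
$$G_\eta(x)=\frac1{2\pi}\ln_+\frac{\eta^{-1/2}}{1+|x|}+O(1).$$
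We also use the standard discrete Harnack, gradient and Green-function estimates in a square [27].

### A.2 Regular configurations

Call a cluster *long* if its diameter exceeds $L$, and *short* otherwise. Let $n_+(T)$ and $n_-(T)$ count the sites of $T$ in long occupied and long vacant clusters, respectively.

**Lemma 1.** *Fix $A$. Uniformly in $\zeta$, with $\mu^\zeta_{Q_A}$-probability at least $1-e^{-R^{3/2}}$, every rectangle $T\subset Q_A$ satisfies*
$$n_+(T)\le R^2m(T)+o(R^2),\qquad n_-(T)\le|T|-R^2m(T)+o(R^2).$$

We call such configurations *regular*. In particular, their rectangles have mass at least $-o(1)$.

*Proof.* Fix $\gamma>0$. Let $F_x$ be the indicator that $x$ lies in an occupied cluster of diameter greater than $\ell$, minus $u_x$. This is a local function. By (K2) and (K3), for a large fixed $\ell$ its mean is at most $\gamma$ in every Gibbs state.

By compactness, its average over a sufficiently large fixed block has conditional mean at most $2\gamma$ for every boundary condition. Here we omit sites within $\ell+1$ of the block boundary, which form an arbitrarily small fraction.

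Tile $Q_A$ with such blocks and condition on their boundaries. The blocks become independent. Hoeffding's inequality gives $\sum_TF_x\le C\gamma R^2$, except with probability $e^{-c_\gamma R^2}$. Take a union bound over rectangles and let $\gamma\to0$ slowly. The vacant case is symmetric. ∎

If $h$ is bounded on $Q_A(x)$, then by (6) the conditional law of $\pi$ there has density at most $e^{CR}$ relative to an Ising law. The event that $h$ is bounded by a given constant and $s$ is irregular thus has $\pi$-probability at most $e^{CR-R^{3/2}}$.

### A.3 Exchange between two copies

Let $s\sim\pi$ and $s'\sim\mu_Q^-$ be independent. Consider each edge inside $Q$ at whose ends $s-s'$ takes the same nonzero value. Declare it *open* with probability $1-e^{-4\beta}$, independently. All other edges are closed. Let $\omega$ be the set of open edges and $\mathbb P$ the law of $(s,s',\omega)$.

Open clusters are taken within $\{s\ne s'\}$. Each is occupied in one copy and vacant in the other.

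To *exchange on $S$* means to swap $s$ and $s'$ on $S$ and to close the open edges leaving $S$. Denote the result by $(\xi,\xi',\tilde\omega)$.

**Lemma 2.** *Let $S$ avoid the boundary sites of $Q$ and be determined by $(s+s',\omega)$. If $j$ edges are closed, then*
$$\mathbb P(s,s',\omega)\le e^{Cj}\,e^{\mathcal H(\xi)-\mathcal H(s)}\,\mathbb P(\xi,\xi',\tilde\omega).$$
*The input is determined by the output and the set of edges that were closed.*

*Proof.* Put $p=(\sigma+\sigma')/2$ and $t=(\sigma-\sigma')/2$. The two Ising weights of an edge multiply to $e^{2\beta(p_xp_y+t_xt_y)}$.

On an edge with $t_xt_y\ne0$, the factor $e^{2\beta t_xt_y}$ splits into two parts. The closed state has weight $e^{-2\beta}$. The open state has weight $2\sinh2\beta$ and requires $t_x=t_y$.

The exchange preserves $p$ and reverses $t$ on $S$. Only the $j$ closed edges and $\mathcal H$ change the weight. Reopening those edges recovers $\omega$, then $S$, and then the input. ∎

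In our applications $j\le\gamma R$, and the closed edges lie in one of polynomially many prescribed sets of at most $AR$ edges. The factor $e^{Cj}$ times the number of inputs per output is then at most
$$\exp\big(C\gamma R\ln(2+A/\gamma)+o(R)\big).$$

For $Q=Q_{r+1}(x)$ we define the *ring set* as follows. Among the concentric square rings in the middle third of $Q\setminus Q_r(x)$, take the first with the fewest sites of long open clusters. Let $S$ consist of the sites on or inside this ring, together with all short open clusters meeting them.

If $Q\setminus Q_r(x)$ has at most $\gamma R^2$ sites of long open clusters, exchanging on $S$ closes at most $C\gamma R$ edges.

## Appendix B. Control of the receptor field

### B.1 A priori bounds

**Lemma 3.** *Fix $A,\delta,M>0$ and let $Q=Q_A(x)$.*

*(a) If $\max h\le\bar h$, then $|\nabla h|\le C(1+\bar h-h(x))/(R\sqrt L)$ on $Q$.*

*(b) For large $K$, the following hold outside an event of probability $e^{-MR}$. If $h\le-K$ on $Q$, then $n_+(Q)\le\delta R^2$ and $m(T)\le\delta$ for all rectangles $T\subset Q$. If $h\ge K$ on $Q$, then $m(T)\ge|T|/R^2-\delta$ for all such $T$.*

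*(c) If $\phi$ stays bounded away from $1$, then $\pi(\max h>K)\le e^{-MR}$ for large $K$.*

*Proof.* (a) Put $r=R\sqrt L$. The function $Y=\bar h-h$ is nonnegative, and $|\Delta Y|\le Cb\le C/r^2$.

On the square of half-side $r$ about $x$, subtract the function with the same Laplacian and zero boundary values. That function is $O(1)$, with gradient $O(1/r)$ on the middle half. The remainder is nonnegative and harmonic, so the Harnack and gradient estimates apply.

(b) Condition on the exterior of $Q$. If $h\le-K$ on $Q$, the field due to the exterior and the background is at most $-K/2$. The event to be excluded is increasing.

At a cost $e^{CR}$, independent of $K$, drop the repulsion within $Q$ and make the boundary vacant. By (K1), we may then replace the law by $\mu_Q^-$ tilted by $e^{-KUm(Q)/2}$.

Under this law, $m(Q)\ge\delta/2$ has probability at most $2e^{-KU\delta/8}$, because $\mu_Q^-(m(Q)\le\delta/4)\ge1/2$. Irregularity has probability at most $e^{C_KR-R^{3/2}}$. A regular configuration with $m(Q)<\delta/2$ satisfies both conclusions. The case $h\ge K$ is symmetric.

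(c) Suppose the maximum of $h$ exceeds $K+1$ and is attained at $x$. By (a), $h\ge K$ on $Q_1(x)$. Let $\Gamma$ be the Dirichlet Green function of this square with pole $x$. Since $x$ is a maximum,
$$0\ge\sum_y\Gamma(y)\Delta h(y)\ge b\sum_y\Gamma(y)(u_y-\phi).$$
After normalization and rescaling, $\Gamma$ converges in $L^1$ to a fixed probability density. Approximate this density by a nonnegative combination of indicators of rectangles. Part (b), with small $\delta$, then shows that the $\Gamma$-average of $u$ exceeds $\phi$, a contradiction. A union bound over $x$ completes the proof. ∎

### B.2 The depletion caused by a domain

**Lemma 4.** *Assume* (D) *and put $\eta=\phi L^9/R^2$. Fix $A,\delta,\bar h>0$. Outside an event of probability $e^{-cRL^2}$, the bound $\max h\le\bar h$ implies*
$$h(x)+b\sum_{y\in V}G_\eta(x-y)\,u_y\le\bar h+\delta \tag{12}$$
*for all $x$ and all unions $V$ of at most two squares $Q_A(\cdot)$.*

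For $V=Q_A(x)$, the second term equals $6\alpha\,m(V)+o(1)$, by (K6).

*Proof.* Let $n=\lceil L^2\rceil$, and let $\Box_y$ be the square of half-side $n$ about $y$. Put $\hat u_y=\pi[u_y\mid s\text{ outside }\Box_y]$.

We first bound the fluctuations of
$$Z=\sum_y\chi_y(u_y-\hat u_y),\qquad 0\le\chi\le1.$$
Changing $s$ within one square $\Box_x$ changes $Z$ by at most $Cn^4$. Indeed, $O(n^2)$ terms are affected through the nearest-neighbor interaction. Every other $\hat u_y$ changes by at most $C\sum_{z\in\Box_y,\,z'\in\Box_x}\varepsilon G_\varepsilon(z-z')$, and these bounds sum to $O(n^4)$.

Hence, for $|\lambda|\le n^{-4}$,
$$\big|\pi[Ze^{\lambda Z}]\big|=\Big|\sum_y\chi_y\,\pi\big[\operatorname{Cov}(u_y,e^{\lambda Z}\mid s\text{ outside }\Box_y)\big]\Big|\le Cn^4\|\chi\|_1|\lambda|\,\pi[e^{\lambda Z}].$$
Integrate in $\lambda$ and use Markov's inequality, noting that $|Z|\le C\|\chi\|_1$. This gives
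$$\pi(|Z|>z)\le2\exp\big(-cz^2/(n^4\|\chi\|_1)\big).$$

Take $\chi=G_\eta(x-\cdot)1_{V^c}/(CL)$, so that $\|\chi\|_1\le C/(L\eta)$. Then
$$\Big|\,b\sum_{y\notin V}G_\eta(x-y)(u_y-\hat u_y)\Big|\le\delta/2, \tag{13}$$
except with probability $2\exp(-cR^4L\eta/n^4)\le2e^{-cRL^2}$. A union bound makes (13) hold for all $x$ and $V$.

Now suppose $\max h\le\bar h$. By (6) and Lemma 3(a), changing $s$ in $\Box_y$ changes $\mathcal H$ by at most $Cn^2(1+|h(y)|)/R$. With (K1) and (K3), this gives
$$\hat u_y\ge-Cn^2(1+|h(y)|)/R.$$

Put $Y=\bar h-h\ge0$. We have $b/R\asymp\varepsilon$, $|h|\le\bar h+Y$ and $\eta\gg\varepsilon n^2$. Therefore
$$(\eta-\Delta)Y=\eta Y+\varepsilon h+b(u-\phi)\ \ge\ b\,u1_V+b\,(u-\hat u)1_{V^c}-b\phi-C\varepsilon n^2.$$
Apply the positive operator $G_\eta$ and use (13). Since $(b\phi+C\varepsilon n^2)/\eta\to0$, we obtain (12). ∎

### B.3 Proof of Proposition 2

The assertion about (8) follows from Lemma 4 with $A$ large. We now reduce to sets of finite area.

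- By Lemma 3, points with $h=+\infty$ have infinite cost. So do points with $h=-\infty$, unless $v\le0$.
- For finite $h$, Lemma 3 lets us assume that the field is constant up to $o(1)$ on each fixed square $Q_A(x)$. We may also assume regularity there.
- The conditional law in that square has density at most $e^{C_AR}$ relative to $\mu^-_{Q_A}$. By (K4), the cost is infinite unless $v=1_E$ with $E$ of locally finite perimeter.
- By (8) and Lemma 3(c), the cost is infinite unless $a=|E|<\infty$.

Let $a'$ minimize $f_g$. Since $a$ is finite, there are arbitrarily large integers $r$ for which $E$ has area at most $1/r$ in the frame $[-r-1,r+1]^2\setminus[-r,r]^2$. Fix such an $r$ and let $Q=Q_{r+1}(x)$. Let $P_r$ be the part of $P(E)$ carried by $(-r,r)^2$.

By (K4) and lower semicontinuity of the perimeter, there is a weak neighborhood $\mathcal V$ of $1_E$, involving only $(-r,r)^2$, with
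$$\mu_Q^-(v\in\mathcal V)\le e^{-U(P_r-1/r)}.$$
Let $\mathcal A$ be the event that $s$ is regular in $Q$, that $v\in\mathcal V$, and that the field on $Q$ and the masses of $Q_r(x)$ and of the frame are within $1/r$ of their limiting values. It suffices to bound $\pi(\mathcal A)$.

Let $\mathcal A'$ be the event that $s'$ is regular and has rectangle masses within $o(1)$ of those of $x+R\mathcal W_{a'}$. If this tolerance decreases slowly enough, then $\mu_Q^-(\mathcal A')\ge e^{-U(2\sqrt{a'}+o(1))}$.

On $\mathcal A\times\mathcal A'$, the frame has $O(R^2/r)$ sites of long open clusters. Exchange on the ring set. The combinatorial factor is at most $e^{CR(\ln r)/r}$.

The new second copy equals $s$ on $Q_r(x)$, so its profile lies in $\mathcal V$. By regularity, every rectangle in the frame has mass $O(1/r)$ in both original copies. The new first copy therefore has mass $a'+O(1/r)$ in $Q$. By (6),
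$$\mathcal H(\xi)-\mathcal H(s)=U\big[-g(a'-a)+a'^2-a^2+o_r(1)\big],$$
where $o_r(1)$ vanishes as $\varepsilon\to0$ and then $r\to\infty$.

Summing Lemma 2 over the outputs gives
$$\pi(\mathcal A)\,e^{-2U\sqrt{a'}}\le\exp\big(U[-P_r-g(a'-a)+a'^2-a^2+o_r(1)]\big).$$
Since $P_r\to P(E)$, the cost is at least $P(E)-ga+a^2-f_g(a')$. This is (7). ∎

## Appendix C. Note for biologists

In this model a scaffold cluster needs bound receptors to hold together, and it must collect them from the surrounding membrane. A small cluster has too much edge. A large cluster exhausts its local supply. At low coverage these two effects leave one preferred size.

Individual molecules leave all the time without endangering the cluster. It is lost only after a rare collective fluctuation, which must bring it down to about 13% of its normal area. The waiting time for that event grows exponentially with the diameter of the cluster.
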